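# A Short Proof of the Primal-Dual Guarantee for Directed Cuts in the Steiner Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Polzin and Vahdati Daneshmand designed a primal-dual algorithm, $PD_C$, for the Steiner problem in undirected networks, based on the directed cut relaxation. For a connected network with positive edge costs and $r\ge 2$ terminals, and with exact arithmetic, they showed that its upper bound is at most $2-\frac{1}{r-1}$ times its lower bound. We give a short, self-contained proof of this theorem, for the same algorithm and with the same constant. We cover the output tree by $r-1$ paths and bound their total cost with one numerical invariant. The proof also shows that the guarantee remains valid if the upper bound is replaced by the cost of a minimum spanning tree in the distance network of the terminals.

**Keywords:** Steiner problem; directed cut relaxation; primal-dual; performance guarantee

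## 1 Introduction

In the Steiner problem in networks, one looks for a cheapest tree that connects given terminals in a weighted graph. Since the problem is $\mathcal{NP}$-hard, it is useful to compute a tree together with a lower bound that certifies its quality. Primal-dual algorithms obtain such a bound from the dual of a linear programming relaxation.

For the undirected cut relaxation, the algorithms of Agrawal, Klein and Ravi [1] and of Goemans and Williamson [4] keep the two bounds within a factor of two. Wong's dual ascent [8] works with directed cuts. Its lower bounds are much better in practice, but Polzin and Vahdati Daneshmand [6] showed that they can be arbitrarily bad. They proposed the algorithm $PD_C$, whose lower bounds are comparable in experiments, and proved the ratio $2-\frac1{r-1}$ for it [6, Theorem 2]. Other ways of growing directed cuts have since been used to bound the integrality gap by 1.9988 [3] and by 1.898 [5]; those results do not concern the output of $PD_C$.

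The only earlier proof of the theorem that we know is the one in [6]. It adapts the degree counting of [4] (for a recent general form of the undirected argument, see [2, Lemma 9]). The final tree is given two orientations, one by the algorithm and one away from the root. For every iteration, the currently active groups of vertices are contracted in this tree, and six invariants are used to count the arcs that enter and leave them.

The proof below needs no orientation of the tree, no contraction and no degree count. Whenever two groups merge, we connect them by one short path, and we check that the lower bound collected so far pays for it.

Paying for a path when two regions meet is the approach of [1]; a related charging of paths appears in [7, Lemma 3.7]. Expressing the undirected dual value through merge times is also well known [6, section 2], [3, section 2.1]. What we add is the observation that this accounting applies to the overlapping directed cuts of $PD_C$, and an invariant that gives the exact constant even though the group of the root may stop and resume growing many times.

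Section 2 describes the algorithm, section 3 contains the proof, and section 4 closes with some remarks. An appendix relates our description to the pseudocode in [6].

### Preliminaries

Throughout, $G=(V,E,c)$ is a connected undirected network with positive edge costs, and $R\subseteq V$ is a set of $r\ge2$ **terminals**. One terminal $z_1$ is the **root**. Each edge $(u,v)$ gives two arcs $[u,v]$ and $[v,u]$, both of cost $c(u,v)$. The arc $[u,v]$ **enters** a set $W$ if $u\notin W$ and $v\in W$. As in [6, Theorem 2], arithmetic is exact.

The dual of the directed cut relaxation has a variable $y_W\ge0$ for every set $W\subseteq V\setminus\{z_1\}$ that contains a terminal. The **load** of an arc is the sum of $y_W$ over the sets $W$ that it enters. The vector $y$ is feasible if no load exceeds the cost of its arc, and an arc is **tight** if its load equals its cost. By weak duality, $\sum_W y_W$ is a lower bound on the cost of every Steiner tree whenever $y$ is feasible.

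## 2 Directed Cuts: The Algorithm

The algorithm $PD_C$ marks one tight arc per iteration. It keeps the underlying edges in a list $H$, in the order in which they were first marked.

The **component** $S_z$ of a terminal $z$ consists of the vertices from which $z$ can be reached along marked arcs. A **group** is the vertex set of a maximal connected subgraph of $(V,H)$ that contains a terminal. Components may overlap, but groups are disjoint, and $S_z$ lies inside the group of $z$. We call the group of $z_1$ the **root group** and all other groups **ordinary**.

Initially all terminals except $z_1$ are **active**, $y=0$, and the time is $t=0$. The component of an active terminal is called active, and so is every group that contains an active terminal. The following steps are repeated as long as some terminal is active.

1. **GROW.** Advance $t$, and let each active group raise the variables of its active components at total rate 1, shared equally among them. Stop as soon as some arc entering an active component is tight (possibly at once).
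2. **MARK.** Mark one such arc, and update $H$, the components and the groups.
3. **DEACTIVATE.** Go through the active terminals one at a time. Deactivate $z$ if $S_z$ contains the root or another terminal that is still active.

Afterwards, **PRUNE** scans $H$ in reverse order and deletes each edge whose removal leaves all terminals connected. The remaining tree $H'$ is returned, with $upper:=c(H')$. At any moment we write $lower:=\sum_W y_W$. This value grows at a rate equal to the number of active groups.

During GROW no active component contains the root, so each is entered by some arc, and such an arc is unmarked. Hence every iteration marks a new arc and the algorithm terminates. The stopping rule keeps $y$ feasible. We use two immediate consequences of the rules.

**(A)** *The load of $[u,v]$ grows only while $v$ is in a group, and at rate at most 1.* Indeed, all components containing $v$ lie in the group of $v$.

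**(B)** *Every ordinary group is active.* Indeed, a terminal is deactivated only if its group contains the root or another active terminal.

When $[u,v]$ is marked, $v$ already lies in a group. If $u$ lies in no group, it is isolated in $(V,H)$ up to this point, and we say that it is **absorbed**. If $u$ lies in a different group, we speak of a **merge**. By (B), only the root group is left at the end, so there are exactly $r-1$ merges.

## 3 Directed Cuts: The Performance Guarantee

Let $\tau(v)$ be the time at which the vertex $v$ first belongs to a group. For a terminal, $\tau(v)=0$.

**Lemma 1** To each merge, caused by an arc $[u,v]$ at time $t$, one can assign a path of cost at most $\tau(u)+t$, called its **link**, such that the links together contain all edges of $H'$.

**Proof:** If $[u,v]$ is marked at time $t$, it is tight, so (A) gives

$$c(u,v)+\tau(v)\le t. \tag{1}$$

The edges that cause an absorption or a merge form a forest $F$. From the moment a vertex $v$ is in a group, it has a path $P_v$ in $F$, of cost at most $\tau(v)$, to a terminal of that group. For a terminal, take the trivial path. If $u$ is absorbed through $[u,v]$, let $P_u$ be $(u,v)$ followed by $P_v$, and use (1).

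For a merge caused by $[u,v]$, let the link consist of $P_u$, $(u,v)$ and $P_v$. By (1), it costs at most $\tau(u)+t$. Each link joins terminals of the two merged groups, so the union $U\subseteq F$ of all links connects $R$.

The ends of an edge of $H\setminus F$ are connected by earlier edges of $H$. These are all still present when PRUNE examines the edge, so it is deleted. Thus $H'\subseteq F$. No edge of $H'$ is dispensable, so each lies on a path in $H'$ between two terminals. Since $F$ is a forest, this is also the path between these terminals in $U$. □

**Theorem 2** Let $G$ be a connected undirected network with positive edge costs and $r\ge2$ terminals, and let $t^*$ be the time at which $PD_C$ stops. For every choice of the root and every way of breaking ties,

$$upper\;\le\;2\cdot lower-t^*\;\le\;\Big(2-\frac1{r-1}\Big)\cdot lower .$$

**Proof:** At any point of the execution, let

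- $L$ be the sum of the costs of the links of all merges so far,
- $m$ be the number of ordinary groups, and
- $\rho$ be the latest time so far at which the root group was active ($\rho=0$ if it has never been active).

A group is active just after it gains vertices, so $\tau(u)\le\rho$ for every vertex $u$ of the root group. We claim that at all times

$$L+\rho+2mt\;\le\;2\cdot lower. \tag{2}$$

At the start both sides are zero. They change only when time advances or a merge occurs.

*Time advances by $\Delta$.* By (B), all $m$ ordinary groups are active. If the root group is inactive, both sides grow by $2m\Delta$. If it is active, the left side grows by $(2m+1)\Delta$ and the right side by $(2m+2)\Delta$.

*An arc $[u,v]$ causes a merge.* Now $m$ drops by one, so it suffices to show that $L+\rho$ grows by at most $2t$.

- If $u$ is in the root group, the link costs at most $\rho+t$, and $\rho$ grows by $t-\rho$.
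- Otherwise the link costs at most $2t$, and $\rho$ does not change: either the root group is not involved, or it contains $v$, is therefore active, and has $\rho=t$ already.

This proves (2). At the end $m=0$. Also $\rho=t^*$, since the root group contains all terminals when the last one is deactivated. Lemma 1 and (2) give

$$upper\le L\le 2\cdot lower-t^*.$$

Finally, at most $r-1$ groups are active at any time, so $t^*\ge lower/(r-1)$. □

Since $L$ counts an edge once for every link that uses it, the proof bounds more than the cost of $H'$. Let $D_G(R)$ be the complete network on $R$ whose edge costs are the shortest-path distances in $G$.

**Corollary 3** Under the assumptions of theorem 2, a minimum spanning tree of $D_G(R)$ costs at most $(2-\frac1{r-1})\cdot lower$.

**Proof:** Replace each link by the edge of $D_G(R)$ between its ends. This gives a spanning tree of $D_G(R)$ of cost at most $L$. □

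## 4 Concluding Remarks

The guarantee of $PD_C$ comes from two facts: no arc is loaded faster than the clock runs, and every group without the root keeps growing. The equal sharing of the rate inside a group plays no role in the proof. Without the term $\rho$, inequality (2) gives the ratio 2. Keeping this term saves $t^*$, which accounts for the summand $-\frac1{r-1}$.

The constant cannot be lowered: [6, Example 4] gives instances with $upper=2(r-2)+1+\epsilon$ and optimum $(r-1)(1+\epsilon)$. The running time of $PD_C$ and its fixed-point implementation are separate matters, treated in [6], and our proof does not use them.

## Appendix: Additional Explanations

### Correspondence with the pseudocode (section 2)

Section 2 states the algorithm of [6, section 4] without its data structures. Our time $t$ is the variable *dGroup*. An active component $S_z$ is stored in $visited[z,\cdot]$, and the group of $v$ is *Groups.FIND*$(firstSeenFrom[v])$.

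Lines 11–12 of the pseudocode perform GROW. Lines 13–18 mark the arc, with absorption in line 17 and merging in line 18. Lines 19–20 update the components and perform DEACTIVATE. The pseudocode creates no initial group for $z_1$. Regarding $\{z_1\}$ as an inactive group, as we do, changes no growth rate.

### Arcs that become tight simultaneously (sections 2 and 3)

An arc $[u,v]$ may become tight at time $t$ and, before it is selected, cease to enter any active component. In section 2 such an arc is skipped. An implementation may instead still mark it at time $t$, and the proof covers this reading too.

The vertex $v$ lies in a group, so lemma 1 is unaffected. If that group is ordinary, it is active by (B), as before. If it is the root group, the proof of theorem 2 needs only that $\rho=t$. This holds because the group of $v$ was active when the arc became tight at time $t$. Either it was the root group already, or it has since joined the root group, at the same time $t$, as part of an ordinary and hence active group.
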